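\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[right=2.5cm,left=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{\textsc{How large a mixture order can a confidence set certify?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set for the order of a Gaussian mixture is informative when it discards orders that are too small. In this paper, we determine how far this can go. The target is the Kullback--Leibler optimal order studied by Casa and Ferrari, for mixtures in a fixed dimension $d$ with unrestricted means and covariances bounded below. The largest candidate order may grow with the sample size $n$, and coverage is required at every positive density with a finite fourth moment. We prove that, if the data have a bounded $q$th moment with $q>2$, no such set can certify more than a constant multiple of $n^{2d/(2q+d)}$ components with probability appreciably above its error level. An explicit finite mixture shows that this rate is exact. For univariate data with a bounded fourth moment it is $n^{2/9}$. When the covariances are also bounded above, a birthday test on the most extreme observations attains the rate at every density with a power tail of index $q$, without knowing $q$. In that case we also find the limit at each individual density, up to logarithmic factors. The rate is polynomially beyond the reach of Vuong sets with AIC or BIC penalty and of split likelihood ratio sets, and it exceeds the sample size when $d>2q$.
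\end{abstract}
\smallskip
\noindent\textbf{Keywords:} Finite mixture models, order selection, model selection confidence sets, minimax lower bounds, misspecification, birthday problem.

\section{Introduction}\label{sec:intro}

Finite Gaussian mixtures are routinely fitted to data that no finite mixture generated. The number of components, or order, is then a property of the best approximation to the unknown density, and larger samples tend to call for more components. It is natural to ask how many of them the data can show to be necessary.

\citet{casa2025} quantify the uncertainty about the order by a Model Selection Confidence Set (MSCS). Their target $k_0$ is the smallest candidate order that minimizes the Kullback--Leibler (KL) divergence from a positive density with a finite fourth moment. Candidates are screened with a penalized statistic of \citet{vuong1989}. Their theory concerns pointwise asymptotic coverage, and they leave the size of the set for future research. For correctly specified mixtures, \citet{donoho1988} showed that uniformly valid inference on the order is one-sided: small orders can be excluded, but large ones cannot. Finite-sample lower confidence bounds follow from the split likelihood ratio test \citep{wasserman2020,nguyen2022}, and \citet{gassiat2026} find the minimax error exponents for the order of separated location mixtures. The closest earlier limit on what can be certified is the statistical degree of \citet{polyanskiy2020}; see also \citet{ma2024} and \citet{han2026}. It rests on the fact that order $k$ cannot be ruled out if a single $k$-component mixture is indistinguishable from the true one.

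This paper finds the exact growth rate of the smallest element of a uniformly valid confidence set for $k_0$, under a moment bound and with unrestricted component means. Consider univariate data with a bounded fourth moment. The MSCS with AIC or BIC penalty and the split likelihood ratio set stop at $n^{1/5}$ or earlier, while approximation by a single mixture gives a ceiling of $n^{1/4}$, both up to logarithms. We show that the answer is $n^{2/9}$, with no logarithmic factor. In dimension $d$ and with $q>2$ moments it is $n^{2d/(2q+d)}$. Theorem~\ref{thm:limit} proves that no set does better, and Theorem~\ref{thm:lattice} gives a finite mixture at which the rate is attained. If the component covariances are bounded above, Theorem~\ref{thm:birthday} attains it with a single procedure at all densities with power tails, and Theorem~\ref{thm:every} identifies the limit at each density up to logarithms. To our knowledge these results are new even for correctly specified location mixtures.

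Our arguments build on several known ideas. The optimality condition for mixture likelihoods is due to \citet{lindsay1983}, and its population form to \citet{li1999}. Reweighting a misspecified model by the ratio of the truth to its projection is used by \citet{kleijn2006}. Local moment matching appears in \citet{zhang2009} and \citet{ma2024}, and the second moment method for testing in \citet{ingster2003}. Coincidences are a classical source of information on discrete distributions \citep{chao1984,paninski2008}; see \citet{pinto2025} for recent lower bounds on support size. We add two steps. Moment matching is made random and unbiased, which squares its error in the second moment calculation. Coincidences are sought only among extreme observations, in a way that remains valid under misspecification.

\section{Confidence set construction}\label{sec:construction}

Let $X_1,\dots,X_n$, $n\ge2$, be an i.i.d.\ sample from a density $h$ on $\RR^d$. Throughout, $h$ is strictly positive and has a finite second moment. Write $\phi(\cdot;\mu,\Sigma)$ for the Gaussian density, and $\phi=\phi(\cdot;0,I)$. Fix $s\in[1,\infty]$ and let $\mathcal F_k$ consist of the densities
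\begin{equation}\label{eq:model}
f(x)=\sum_{j=1}^k\pi_j\,\phi(x;\mu_j,\Sigma_j),\qquad \pi_j\ge0,\quad\sum_{j=1}^k\pi_j=1,\quad\mu_j\in\RR^d,
\end{equation}
where the eigenvalues of each $\Sigma_j$ lie between $1$ and $s^2$. A variance floor is needed to keep the likelihood bounded, and its value is a choice of units. The case $s=1$ is the location model, and $s=\infty$ imposes no upper bound.

Put $L_k=\sup_{f\in\mathcal F_k}\EE_h\log f(X)$, so that maximizing $L_k$ amounts to minimizing the KL divergence. The optimal order $k_0(h)$ is the smallest maximizer of $L_k$ over $\mathcal K=\{1,\dots,k_{\max}\}$. The bound $k_{\max}<\infty$ is arbitrary and may depend on $n$. Given $0<\alpha<1$, we call a possibly randomized set $\hat\Gamma\subset\mathcal K$ \emph{honest} if, at the given sample size,
\begin{equation}\label{eq:honest}
\PP_h\{k_0(h)\in\hat\Gamma\}\ge1-\alpha\quad\text{for every positive density $h$ with a finite fourth moment.}
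\end{equation}
The number of components that the set certifies is $\min\hat\Gamma$, with $\min\emptyset=\infty$.

The class in \eqref{eq:honest} is that of condition C1 in \citet{casa2025}. We replace their compactness condition by the eigenvalue bounds. We also drop their requirement that the optimal parameter be unique and regular at every order. For nested families such as \eqref{eq:model} it would force $k_0=k_{\max}$: otherwise, splitting a component in any proportion gives an optimal parameter of order $k_0+1$.

We now define our set, for $s<\infty$. Let $\varrho(\eta)=2\{\log(2^{d/2}/\eta)\}^{1/2}$, and put
\[
\rho=\varrho(1/2),\qquad\rho_n=\varrho\{\alpha/(2n)\},\qquad\lambda=\log(4/\alpha),\qquad m_k=\lceil4\lambda+\sqrt{8\lambda k}\,\rceil.
\]
Let $R_1\ge\dots\ge R_n$ be the ordered Euclidean norms of the observations. Denote by $\mathcal A_m$ the event that $2m<n$ and
\begin{itemize}
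\item[(A1)] the $2m$ observations of largest norm are pairwise more than $2s\rho$ apart;
\item[(A2)] $R_m>R_{2m+1}+s(\rho+\rho_n)$.
\end{itemize}
The \emph{birthday set} is
\begin{equation}\label{eq:set}
\hat\Gamma_{\rm b}=\{k\in\mathcal K:\ \mathcal A_{m_k}\text{ does not occur}\}\cup\{k_{\max}\}.
\end{equation}
If only $k$ components are present, then among a large multiple of $\sqrt k$ extreme observations two should share a component and lie close together. Order $k$ is discarded when this fails to happen. Condition (A2) ensures that the extremes are not just the far tails of central components, whose shape is unknown under misspecification.

\section{Coverage and power of the birthday set}\label{sec:coverage}

In this section, we describe the densities that have a given optimal order and use this description to analyze \eqref{eq:set}. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$, $k$ or $k_{\max}$.

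For a measure $G$ write $f_G(x)=\int\phi(x-u)\,G(du)$. Call a measure $\nu$ \emph{admissible} if
\[
D_\nu(u):=\int\phi(x-u)\,\nu(dx)\le1\quad\text{for all }u\in\RR^d,
\]
and let $S_\nu=\{u:D_\nu(u)=1\}$. We write $f\nu$ for the measure $f(x)\nu(dx)$, and identify absolutely continuous measures with their densities. If $\Sigma\succeq I$, then $\phi(\cdot;\mu,\Sigma)=f_G$ with $G=N(\mu,\Sigma-I)$. Hence, for admissible $\nu$,
\begin{equation}\label{eq:tail}
\int\phi(x;\mu,\Sigma)\,\nu(dx)\le1,\qquad
\int_{|x-\mu|>\|\Sigma\|^{1/2}\varrho(\eta)}\phi(x;\mu,\Sigma)\,\nu(dx)\le\eta\quad(0<\eta<1),
\end{equation}
where $\|\Sigma\|$ is the largest eigenvalue. The second inequality follows from the first, applied to $2\Sigma$, because
\[
\phi(x;\mu,\Sigma)\le2^{d/2}\exp\{-|x-\mu|^2/(4\|\Sigma\|)\}\,\phi(x;\mu,2\Sigma).
\]
Since $\phi(x-u)\le C\phi(x;u_0,2I)$ for $|u-u_0|\le1$, dominated convergence shows that $D_\nu$ is continuous, so $S_\nu$ is closed. Finally, let $Q_j=j+[0,1)^d$ for $j\in\ZZ^d$, and let $A^\rho=A+\{x:|x|\le\rho\}$.

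\begin{lemma}\label{lem:projection}
Let $s\in[1,\infty]$.
\begin{itemize}
\item[(a)] Every probability measure $P$ with a finite second moment can be written as $P=f_G\nu$, with $\nu$ admissible and $G$ a probability measure on $S_\nu$. Moreover, $G(A)\le2P(A^\rho)$ for every union $A$ of cubes $Q_j$.
\item[(b)] If $k_0(h)=k<k_{\max}$, then $h=f\nu$ with $f\in\mathcal F_k$ and $\nu$ admissible, and $\phi(\cdot;\mu_j,\Sigma_j)\nu$ is a probability density for every component of $f$ with positive weight.
\item[(c)] Let $\nu$ be admissible with a positive density, and let the probability measure $G'$ consist of exactly $k\le k_{\max}$ atoms, all in $S_\nu$. Then $h'=f_{G'}\nu$ is a positive density with all moments finite, and $k_0(h')=k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Maximize $\int\log f_G\,dP$ over measures $G$ of mass at most one. This set is vaguely compact, and $f_G(x)$ is bounded and vaguely continuous in $G$. By Fatou's lemma a maximizer $G$ exists. The maximum is finite by the moment assumption, and $G$ has mass one, since rescaling would otherwise improve it. Comparison with $(1-t)G+t\delta_u$ gives
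\[
\int t^{-1}\log\bigl[1+t\{\phi(x-u)/f_G(x)-1\}\bigr]\,P(dx)\le0 .
\]
For $t\le1/2$ the integrand is at least $-2\log2$, and it increases as $t\downarrow0$. By monotone convergence, $\nu=P/f_G$ is admissible. As $\int D_\nu\,dG=1$, we have $G(S_\nu)=1$. For $u\in S_\nu$, the probability measure $\phi(\cdot-u)\nu$ has at least half of its mass within distance $\rho$ of $u$, by \eqref{eq:tail}. Integrating over $u\in A$ gives $P(A^\rho)\ge G(A)/2$.

(b) The supremum defining any $L_l$ is attained. Indeed, along a subsequence of a maximizing sequence, the weights converge and each component either converges or tends pointwise to zero, so Fatou's lemma and rescaling apply again. Let $f$ attain $L_k$. Since $k=k_0(h)<k_{\max}$, we have $L_{k+1}=L_k$, so $f$ is at least as good as $(1-t)f+t\phi(\cdot-u)$. As in (a), $\nu=h/f$ is admissible. The integrals $\int\phi(\cdot;\mu_j,\Sigma_j)\,d\nu$ are at most one and have weighted average one, which proves the claim.

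(c) The total mass of $h'$ is $\int D_\nu\,dG'=1$, and its moments are finite by \eqref{eq:tail}. For any $l$ and $f\in\mathcal F_l$,
\begin{equation}\label{eq:optimal}
\EE_{h'}\log(f/f_{G'})\le\EE_{h'}(f/f_{G'})-1=\int f\,d\nu-1\le0,
\end{equation}
and the first inequality is strict unless $f=f_{G'}$. Finite Gaussian mixtures are identifiable \citep{yakowitz1968}, so $f_{G'}\notin\mathcal F_l$ for $l<k$. As the suprema are attained, $k_0(h')=k$.
\end{proof}

We also need a standard form of the birthday bound.

\begin{lemma}\label{lem:birthday}
Consider $m$ i.i.d.\ trials and at most $k$ disjoint events of total probability at least $w>0$. The probability that none of these events occurs twice is at most $2\exp\{-(mw)^2/(2k+2mw)\}$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k$ be the probabilities of the events, padded with zeros. With a Poisson number of trials of mean $m$, the probability in question is $\exp\{-\sum_j\psi(ma_j)\}$, where $\psi(y)=y-\log(1+y)\ge y^2/(2+2y)$. Since $\psi$ is convex and increasing, the sum is at least $k\psi(mw/k)$. Finally, the probability decreases with the number of trials, and the Poisson number is at most $m$ with probability at least $1/2$.
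\end{proof}

\begin{theorem}\label{thm:birthday}
Assume $s<\infty$. Then $\PP_h\{k_0(h)\in\hat\Gamma_{\rm b}\}\ge1-\alpha$ for every $n$ and $h$. Suppose in addition that, for some $q>2$ and $b\ge1$,
\begin{equation}\label{eq:power}
b^{-1}\le|x|^{q+d}h(x)\le b\quad\text{whenever }|x|\ge b .
\end{equation}
Then for every $\beta\in(0,1)$ there is $c>0$ such that, for all large $n$,
\[
\PP_h\bigl\{\min\hat\Gamma_{\rm b}\ge\min(k_{\max},\,c\,n^{2d/(2q+d)})\bigr\}\ge1-\beta .
\]
\end{theorem}

\begin{proof}
For coverage, we may assume that $k=k_0(h)<k_{\max}$ and that $m=m_k$ satisfies $2m<n$. By Lemma~\ref{lem:projection}(b), each $X_i$ can be generated by drawing a label $Y_i$, equal to $j$ with probability $\pi_j$, and then sampling from $\phi(\cdot;\mu_j,\Sigma_j)\nu$. By \eqref{eq:tail}, the event $\mathcal E=\{|X_i-\mu_{Y_i}|\le s\rho_n\text{ for all }i\}$ has probability at least $1-\alpha/2$.

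Condition on $T=R_{2m+1}$ and on the set of indices with $|X_i|>T$. The corresponding $2m$ pairs $(X_i,Y_i)$ are i.i.d.\ with the law of $(X,Y)$ given $|X|>T$. Call a label $j$ \emph{remote} if $|\mu_j|>T+s\rho$. On $\mathcal E\cap\mathcal A_m$, condition (A2) implies that at least $m$ of these pairs have remote labels. Condition further on which pairs have remote labels and, if there are at least $m$, take the $m$ with the smallest indices. They are i.i.d.\ with the law of $(X,Y)$ given $F=\{|X|>T,\ Y\text{ remote}\}$.

For remote $j$, the event $\{Y=j,\ |X-\mu_j|\le s\rho\}$ is contained in $F$ and has probability at least $\pi_j/2$, by \eqref{eq:tail}. The probability of $F$ is at most the sum of the remote weights. These disjoint events therefore have total probability at least $1/2$ given $F$. Under (A1), none of them occurs twice. Lemma~\ref{lem:birthday} and the choice of $m_k$ give
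\[
\PP_h(\mathcal E\cap\mathcal A_m)\le2\exp\{-m^2/(8k+4m)\}\le2e^{-\lambda}=\alpha/2 .
\]
Hence $\PP_h(\mathcal A_m)\le\alpha$.

Now assume \eqref{eq:power}, and let $t=An^{2/(2q+d)}$. For large $n$, the expected number of pairs of observations with norms above $t$ and mutual distance at most $2s\rho$ is at most
\[
Cn^2\,t^{-q}\,t^{-q-d}=CA^{-2q-d},
\]
with $C$ independent of $A$. Fix $A$ so that this is at most $\beta/2$. The number of norms above $t$ is binomial with mean at least $cnt^{-q}$. With probability tending to one it thus exceeds $2M$, where $M=\lfloor c_1n^{d/(2q+d)}\rfloor$ and $c_1$ is a small constant. Consequently, with probability at least $1-\beta/2-o(1)$, we have $R_{2M+1}>t$ and (A1) holds for all $m\le M$.

For (A2), let $\bar F(r)=\PP_h(|X|>r)$ and $W_i=\bar F(R_i)$. The $W_i$ are uniform order statistics, so the variables $\xi_i=i\log(W_{i+1}/W_i)$, $i<n$, are i.i.d.\ standard exponential. By \eqref{eq:power}, the hazard rate of $|X|$ is at most $C/t$ on $[t,\infty)$. When $R_{2M+1}>t$, it follows that
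\[
R_m-R_{2m+1}\ge ct\log(W_{2m+1}/W_m)\ge\frac{ct}{2m}\sum_{i=m}^{2m}\xi_i\qquad(m\le M).
\]
For an infinite i.i.d.\ exponential sequence, $\inf_{m\ge1}m^{-1}\sum_{i=m}^{2m}\xi_i$ is almost surely positive, by the strong law of large numbers. Since $t/\rho_n\to\infty$, (A2) holds for all $m\le M$ with probability tending to one. Finally, $m_k\le C\sqrt k$, so on these events every $k<k_{\max}$ with $k\le cM^2$ is discarded.
\end{proof}

\section{Limits for every honest set}\label{sec:limits}

We now show that the rate in Theorem~\ref{thm:birthday} cannot be improved. Lemma~\ref{lem:projection} suggests how to imitate $h=f_G\nu$ by a density of smaller optimal order: keep $\nu$, and replace $G$ by a measure with few atoms in $S_\nu$. We choose these atoms at random, as follows.

\begin{lemma}\label{lem:quadrature}
Let $H$ be a probability measure on a compact subset $S$ of a closed unit cube, and let $r\ge1$ be an integer. There is a random probability measure $H'$, supported on at most $r^d$ points of $S$, such that $\EE f_{H'}=f_H$ and, for every admissible $\nu$ and every realization,
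\[
\int\frac{(f_H-f_{H'})^2}{\min(f_H,f_{H'})}\,d\nu\le C4^{-r},
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Consider the probability measures on $S$ that have the same moments of total degree less than $r$ as $H$. They form a convex, weakly compact, metrizable set, defined by $N\le r^d$ linear equations, including the one for total mass. Its extreme points have at most $N$ support points \citep[cf.][]{winkler1988}. Indeed, a measure that charges $N+1$ disjoint sets can be reweighted on them in two opposite directions without violating the equations. Choquet's theorem states that every point of a metrizable compact convex set in a locally convex space is the barycenter of a probability measure on the extreme points \citep{phelps2001}. This provides $H'$ with $\EE f_{H'}=f_H$.

Translate the cube so that its center is the origin. Then $|u|\le\sqrt d/2$ on $S$, and $\phi(x-u)=\phi(x)g(1)$, where $g(z)=\exp(z\,x^\top u-z^2|u|^2/2)$. The coefficient of $z^l$ in $g$ is a polynomial of degree at most $l$ in $u$. By Cauchy's estimate on $|z|=2$, its modulus is at most $C2^{-l}e^{\sqrt d|x|}$. The terms with $l<r$ cancel in $f_H-f_{H'}$, so
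\[
|f_H(x)-f_{H'}(x)|\le C2^{-r}\phi(x)e^{\sqrt d|x|},\qquad\min\{f_H(x),f_{H'}(x)\}\ge c\,\phi(x)e^{-\sqrt d|x|}.
\]
The integrand is therefore at most $C4^{-r}\phi(x;0,2I)$, and \eqref{eq:tail} completes the proof.
\end{proof}

The next lemma is the main step. It uses random moment matching on the heavy cubes and simple random sampling on the rest.

\begin{lemma}\label{lem:main}
Write $h=f_G\nu$ as in Lemma~\ref{lem:projection}(a), and let $p_j=G(Q_j)$. Let $J$ be a finite set of indices with $p_j>0$, and put $p_*=1-\sum_{j\in J}p_j$. Suppose that the positive integers $k$, $m$ and $r_j$, $j\in J$, satisfy $m+\sum_{j\in J}r_j^d\le k\le k_0(h)$. Then every honest set satisfies
\begin{equation}\label{eq:main}
\PP_h(k\notin\hat\Gamma)\le\alpha+\frac{n^2p_*^2}{2m}+Cn\Bigl(\sum_{j\in J}p_j^2\,16^{-r_j}\Bigr)^{1/2},
\end{equation}
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $G_j$ be the conditional law of $G$ on $Q_j$, and $G_*$ its conditional law outside $\bigcup_{j\in J}Q_j$; the latter is omitted if $p_*=0$. Draw $G_j'$ from Lemma~\ref{lem:quadrature}, with $H=G_j$, $S=S_\nu\cap\overline{Q_j}$ and $r=r_j$. Let $G_*'$ be the empirical measure of $m$ i.i.d.\ draws from $G_*$. Make all these choices independently, and set
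\[
G'=p_*G_*'+\sum_{j\in J}p_jG_j',\qquad h'=f_{G'}\nu .
\]

Every realization of $G'$ has at most $k$ atoms, all in $S_\nu$. The set $S_\nu$ has at least $k$ points, since otherwise Lemma~\ref{lem:projection}(c) would give $k_0(h)<k$. We can thus bring the number of atoms to exactly $k$ by moving an arbitrarily small mass to further points of $S_\nu$. By Lemma~\ref{lem:projection}(c), the resulting density is covered by \eqref{eq:honest} and has optimal order $k$. Letting the moved mass tend to zero gives $\PP_{h'}(k\notin\hat\Gamma)\le\alpha$. It remains to bound the total variation distance between $h^{\otimes n}$ and $\EE\{(h')^{\otimes n}\}$.

Write $h_j=f_{G_j}\nu$ and $h_j'=f_{G_j'}\nu$ for $j\in J\cup\{*\}$. These are probability densities. In both experiments, the sample is obtained by drawing $n$ i.i.d.\ labels with probabilities $p_j$, and then drawing from $h_j$ or $h_j'$. Revealing the labels can only increase the distance. Given the labels, with counts $N_j$, the groups with different labels are independent in both experiments. The distance is thus at most the sum of two expected conditional distances, one for the group $*$ and one for all the others.

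In the second experiment, each observation of the group $*$ picks one of the $m$ draws from $G_*$ uniformly at random. Given that the picks are distinct, these observations are exactly i.i.d.\ from $h_*$. The first expected distance is therefore at most $\EE\binom{N_*}{2}/m\le n^2p_*^2/(2m)$.

For $j\in J$, let $h_j''$ be an independent copy of $h_j'$, and define
\[
Z_j=\int\frac{h_j'h_j''}{h_j}-1=\int\frac{(h_j'-h_j)(h_j''-h_j)}{h_j}.
\]
The $Z_j$ are independent and at least $-1$. By Lemma~\ref{lem:quadrature} and the Cauchy--Schwarz inequality, $\EE Z_j=0$ and $|Z_j|\le C4^{-r_j}$. Given the labels, the chi-squared divergence of the second experiment from the first, for the groups in $J$, satisfies $1+\chi^2=\prod_{j\in J}\EE\{(1+Z_j)^{N_j}\mid N_j\}$. Averaging over the multinomial counts and applying Hoeffding's lemma yields
\[
1+\EE\chi^2=\EE\Bigl(1+\sum_{j\in J}p_jZ_j\Bigr)^n\le\prod_{j\in J}\EE e^{np_jZ_j}\le e^y,\qquad y=Cn^2\sum_{j\in J}p_j^2\,16^{-r_j}.
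\]
The second expected distance is at most $\min\{1,(e^y-1)^{1/2}/2\}\le\sqrt y$, which proves \eqref{eq:main}.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $s\in[1,\infty]$. Assume that, for some $q>2$ and $B>0$,
\begin{equation}\label{eq:moment}
\PP_h(|X|>t)\le Bt^{-q}\quad\text{for all }t>0,
\end{equation}
as is the case when $\EE_h|X|^q\le B$. There is a constant $C$, depending only on $d$, $q$ and $B$, such that every honest set satisfies
\begin{equation}\label{eq:limit}
\PP_h(k\notin\hat\Gamma)\le\alpha+\frac{Cn}{k^{1/2+q/d}}\qquad\text{for all }1\le k\le k_0(h).
\end{equation}
The same bound holds for $\PP_h(\min\hat\Gamma>k)$, for every $k\in\mathcal K$.
\end{theorem}

\begin{proof}
Let $\gamma=d/(q+d)$ and $b_j=\PP_h(X\in Q_j^\rho)$. For $0<\tau\le1$, put $t=\tau^{-1/(q+d)}$. At most $Ct^d$ of the sets $Q_j^\rho$ meet the ball $\{|x|\le t\}$. Since the sets have bounded overlap, the sum of $b_j$ over the others is at most $Ct^{-q}$. Hence
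\begin{equation}\label{eq:count}
\sum_{j}\min(1,b_j/\tau)\le C\tau^{-\gamma}.
\end{equation}
By Lemma~\ref{lem:projection}(a), $p_j\le2b_j$, so \eqref{eq:count} also holds with $p_j$ in place of $b_j$.

Take $J=\{j:p_j>\tau\}$ and $r_j=\lceil\log_4(p_j/\tau)\rceil$. Then
\[
\operatorname{card}(J)\le C\tau^{-\gamma},\qquad p_*\le C\tau^{1-\gamma},\qquad p_j4^{-r_j}\le\tau .
\]
If $r_j=r$, then $p_j>4^{r-1}\tau$, which happens for at most $C(4^{r-1}\tau)^{-\gamma}$ indices. Therefore
\[
\sum_{j\in J}r_j^d\le C\tau^{-\gamma}\sum_{r\ge1}r^d4^{-(r-1)\gamma}\le C_1\tau^{-\gamma},
\]
for a constant $C_1\ge1$. For $k<2C_1$, \eqref{eq:limit} is trivial once $C$ is large. Otherwise, choose $\tau$ so that $C_1\tau^{-\gamma}=k/2$, and let $m=\lfloor k/2\rfloor$. With $v=n\tau\sqrt k$, Lemma~\ref{lem:main} bounds $\PP_h(k\notin\hat\Gamma)-\alpha$ by $\min\{1,C(v^2+v)\}\le2Cv$. Since $\tau$ is a constant multiple of $k^{-1-q/d}$, this proves \eqref{eq:limit}.

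The last claim follows from \eqref{eq:limit} when $k\le k_0(h)$. If $k_0(h)<k\le k_{\max}$, then all moments of $h$ are finite, by Lemma~\ref{lem:projection}(b) and \eqref{eq:tail}. In that case \eqref{eq:honest} gives $\PP_h(\min\hat\Gamma>k)\le\alpha$.
\end{proof}

The excess over $\alpha$ in \eqref{eq:limit} is small once $k$ is a large multiple of $n^{2d/(2q+d)}$. The bound holds at each density satisfying \eqref{eq:moment}, even for a set designed for that density. If $2q>d$, summing over $k$ also bounds the size of the set:
\[
\EE_h\operatorname{card}(\hat\Gamma)\ge(1-\alpha)\,k_0(h)-Cn^{2d/(2q+d)}.
\]
The limit is not caused by misspecification. If $h=f_G$ is itself a location mixture, we may take $\nu$ to be Lebesgue measure, and the proof then uses coverage only at finite location mixtures.

The same ideas apply without a tail condition. Let $\varepsilon_h(k)$ be the probability that $X$ falls outside the $k$ most probable cubes $Q_j$, and define
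\begin{equation}\label{eq:Kn}
K_n(h)=\min\{k\ge1:\ n\,\varepsilon_h(k)\le\sqrt k\,\}.
\end{equation}
When $s<\infty$, this is the largest order that can be certified at $h$, up to logarithmic factors.

\begin{theorem}\label{thm:every}
Assume $s<\infty$, and let $\beta\in(0,1)$. There are $c,C>0$, depending only on $d$, $s$, $\alpha$ and $\beta$, such that the following hold for every $n$ and $h$.
\begin{itemize}
\item[(a)] Every honest set satisfies $\PP_h(k\notin\hat\Gamma)\le\alpha+\beta$ whenever $CK_n(h)(\log n)^d\le k\le k_0(h)$.
\item[(b)] Some honest set, which depends on $h$, satisfies $\min\hat\Gamma\ge\min\{k_{\max},\,cK_n(h)(\log n)^{-d/2}\}$ with probability at least $1-\beta$ under $h$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $K=K_n(h)$. Let $J$ contain the indices with $p_j>0$ for which $Q_j^\rho$ meets one of the $K$ most probable cubes. Then $\operatorname{card}(J)\le CK$, and Lemma~\ref{lem:projection}(a) gives $p_*\le2\varepsilon_h(K)\le2\sqrt K/n$. Apply Lemma~\ref{lem:main} with $m=\lceil4K/\beta\rceil$ and all $r_j$ equal to $\lceil C_2\log n\rceil$. For $C_2$ large enough, each error term in \eqref{eq:main} is at most $\beta/2$.

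(b) Now let $K=K_n(h)-1$. We may assume that $K$ exceeds any fixed constant, since otherwise $\hat\Gamma=\mathcal K$ works for small $c$. Put $\varepsilon=\varepsilon_h(K)>\sqrt K/n$ and $m=\lfloor\sqrt{\beta K}/2\rfloor$. Independently retain each observation in $Q_j$ with probability $\min[1,\varepsilon/\{K\,\PP_h(X\in Q_j)\}]$. If at least $m$ observations are retained and the first $m$ lie in distinct cubes, discard all orders $k<k_{\max}$ with $k\le c_2K(\log n)^{-d/2}$. Otherwise report $\mathcal K$.

Under $h$, the retention probability is $\sum_j\min\{\PP_h(X\in Q_j),\varepsilon/K\}$. It is at least $\varepsilon$, because either $K$ terms equal $\varepsilon/K$, or no cube outside the $K$ most probable ones is thinned. A retained observation thus falls in any given cube with probability at most $1/K$, and the number retained is binomial with mean above $\sqrt K$. By Chebyshev's inequality and a union bound, the orders are discarded except with probability $4/\sqrt K+m^2/(2K)\le\beta$.

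For coverage, consider any density whose optimal order $k<k_{\max}$ is at most $c_2K(\log n)^{-d/2}$. By Lemma~\ref{lem:projection}(b) and \eqref{eq:tail}, there is a fixed union of $k'\le Ck(\log n)^{d/2}$ cubes that contains the whole sample with probability at least $1-\alpha/2$. Given this event and the retained indices, the retained observations are i.i.d. By Lemma~\ref{lem:birthday}, the first $m$ lie in distinct cubes with probability at most $2\exp\{-m^2/(2k'+2m)\}$. This is at most $\alpha/2$ when $c_2$ is small and $K$ is large.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{A finite mixture on a lattice.} Theorem~\ref{thm:birthday} uses an upper bound on the covariances, and the densities in \eqref{eq:power} just fail to have a $q$th moment. Neither feature is needed for Theorem~\ref{thm:limit} to be sharp.

\begin{theorem}\label{thm:lattice}
Let $s\in[1,\infty]$, $q>2$ and $\beta\in(0,1)$. There are a constant $B$, depending only on $d$ and $q$, and a constant $c>0$ with the following property. For all large $n$, there are a finite Gaussian mixture $h_n$, with identity covariances and $\EE_{h_n}|X|^q\le B$, and an honest set $\hat\Gamma$ such that
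\[
\PP_{h_n}\bigl\{\min\hat\Gamma\ge\min(k_{\max},\,c\,n^{2d/(2q+d)})\bigr\}\ge1-\beta .
\]
\end{theorem}

\begin{proof}
Let $a=\varrho(1/8)$, $\Delta=32ad$, $N=\lceil(n^2/\beta)^{1/(2q+d)}\rceil$ and $m=\lfloor nN^{-q}/2\rfloor$, so that $m^2$ has exact order $n^{2d/(2q+d)}$. Define
\[
h_n(x)=(1-N^{-q})\,\phi(x)+N^{-q-d}\sum_{j\in\{N+1,\dots,2N\}^d}\phi(x-\Delta j).
\]
Its $q$th moment is bounded in terms of $d$ and $q$. Call the disjoint cubes $\Delta j+[-a,a]^d$, $j\in\ZZ^d$, \emph{sites}. Call the set of points with first coordinate in $[\Delta N/4,3\Delta N/4]$ the \emph{slab}. Discard all orders $k<k_{\max}$ with $k\le c_3m^2$ if the following three conditions hold, and otherwise report $\mathcal K$:
\begin{itemize}
\item[(i)] the slab contains no observation, and at least $m$ observations lie to its right;
\item[(ii)] of the first $m$ of these, at least $3m/4$ lie in sites;
\item[(iii)] no two of these $m$ lie in the same site.
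\end{itemize}

Under $h_n$, with probability tending to one, (i) holds and the observations to the right of the slab are exactly those drawn from the lattice components. Such a draw lies in some site with probability at least $7/8$, by \eqref{eq:tail} with Lebesgue measure. It lies in any given site with probability at most $N^{-d}$, because the lattice translates of a site are disjoint. The three conditions therefore hold except with probability $m^2N^{-d}/2+o(1)\le\beta/8+o(1)$.

For coverage, let $h$ have optimal order $k<k_{\max}$ with $k\le c_3m^2$. By Lemma~\ref{lem:projection}(b), $h=f_G\nu$ with $G=\sum_j\pi_jN(\mu_j,\Sigma_j-I)$, and $G(S_\nu)=1$ because $\int D_\nu\,dG=1$. We can thus generate $X_i$ by drawing $U_i$ from $G$ and then sampling from $\phi(\cdot-U_i)\nu$. With probability at least $1-\alpha/2$, all the distances $|X_i-U_i|$ are at most $\rho_n$, which is less than $\Delta N/4$ for large $n$. On this event and (i), $X_i$ lies to the right of the slab exactly when the first coordinate of $U_i$ exceeds $\Delta N/2$. It therefore suffices to show that (ii) and (iii) hold together with probability at most $\alpha/2$ for $m$ i.i.d.\ pairs $(U,X)$, with $U$ conditioned to lie in that half-space.

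The law of $U$ is now a mixture of at most $k$ possibly degenerate Gaussian laws, each restricted to a half-space. These laws are log-concave, and so are their marginals \citep{prekopa1973}. Each coordinate of each of them thus has a unimodal density or is constant. For such a law on the line, all but two of the intervals $[\Delta l-2a,\Delta l+2a]$, $l\in\ZZ$, have combined mass at most $4a/\Delta$. Indeed, apart from two intervals next to the mode, each can be extended towards the mode to an interval of length $\Delta$ on which the density is monotone, and the extended intervals do not overlap.

Hence there is a set $\mathcal J\subset\ZZ^d$ of at most $2^dk$ indices such that $U$ lies in $\bigcup_{j\notin\mathcal J}(\Delta j+[-2a,2a]^d)$ with probability at most $4ad/\Delta=1/8$. By \eqref{eq:tail}, $|X-U|>a$ with probability at most $1/8$. So $X$ lies in a site with index outside $\mathcal J$ with probability at most $1/4$.

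If the sites indexed by $\mathcal J$ have total probability at most $1/4$, then (ii) has probability at most $e^{-m/8}$, by Hoeffding's inequality. Otherwise, by Lemma~\ref{lem:birthday}, (iii) has probability at most $2\exp\{-m^2/(2^{d+5}k+8m)\}$. Both bounds are at most $\alpha/2$ for small $c_3$ and large $n$, uniformly in $h$.
\end{proof}

\paragraph{Likelihood-based sets.} To compare these rates with existing procedures, we record a routine consequence of moment matching. It is a weak analogue, for polynomial tails, of the flattening of the likelihood found by \citet{polyanskiy2020} for subgaussian data. Let $\ell_k$ be the maximum of the sample log-likelihood over $\mathcal F_k$, and let $k^*$ be the smallest $k\ge1$ with $\sup_l\ell_l-\ell_k\le1/n$.

\begin{proposition}\label{prop:likelihood}
Under \eqref{eq:moment}, $\EE_hk^*\le Cn^{d/(q+d)}(\log n)^d$.
\end{proposition}

\begin{proof}
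By Lemma~\ref{lem:projection}(a), the empirical measure can be written as $f_G\nu$, and $G(Q_j)>0$ only if $Q_j^\rho$ contains an observation. By \eqref{eq:count} with $\tau=1/n$, the expected number of such cubes is at most $Cn^{d/(q+d)}$. As in \eqref{eq:optimal}, the log-likelihood of $f_G$ is at least $\sup_l\ell_l$. Obtain $G'$ by replacing the conditional law of $G$ on each charged cube with one realization from Lemma~\ref{lem:quadrature}, supported in $S_\nu$, using a common $r$. The loss in log-likelihood is $n$ times the KL divergence of $f_G\nu$ from $f_{G'}\nu$. This divergence is jointly convex and is bounded by the chi-squared divergence, so the loss is at most $Cn4^{-r}$. Taking $r$ to be a suitable multiple of $\log n$ completes the proof.
\end{proof}

The MSCS discards $k$ only if $\ell_{\hat k}-\ell_k-\delta_n(\hat k,k)$, divided by a standard error, exceeds the upper normal quantile $z_\alpha$. Here $\hat k$ is the reference order and $\delta_n$ is a difference of penalties. Suppose that the models \eqref{eq:model} are fitted, that the penalty is that of AIC or BIC, and that $\alpha\le1/2$. The order that maximizes the penalized likelihood makes the numerator nonpositive, so it is retained whatever $\hat k$ is. That order is at most $k^*$, because each further component costs more than $1/n$.

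Likewise, the split likelihood ratio test compares, on one half of the sample, a mixture of the form \eqref{eq:model} fitted on the other half with the maximum over $\mathcal F_k$. At the order $k^*$ of the first half, the ratio is at most $1+O(1/n)$, which is eventually below the threshold $1/\alpha$. Both procedures therefore certify $O_p\{n^{d/(q+d)}(\log n)^d\}$ components. At the univariate lattice mixture with $q=4$ this is $n^{1/5}\log n$, while an honest set reaches $n^{2/9}$.

\paragraph{Student distributions.} Let $s<\infty$, and let $h$ be the $d$-variate Student density with $q>2$ degrees of freedom. Not all its moments are finite, so $k_0(h)=k_{\max}$ by Lemma~\ref{lem:projection}(b) and \eqref{eq:tail}. By Theorems~\ref{thm:birthday} and~\ref{thm:limit}, the birthday set has the optimal rate at this fixed density. With five degrees of freedom and $k_{\max}$ large enough, the rate is $n^{2/11}$ on the line, against at most $n^{1/6}\log n$ for the likelihood-based sets. For $d=11$ it is $n^{22/21}$, so more components are certified than there are observations.

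Approximation by a single mixture cannot give this limit. A member of $\mathcal F_k$ has mass at least $1-1/n$ in a set of volume $Ck(\log n)^{d/2}$, whereas $h$ has mass at least $cv^{-q/d}$ outside any set of volume $v\ge1$. A total variation distance of $1/n$ therefore requires $k\ge cn^{d/q}(\log n)^{-d/2}$.

\section{Discussion and future directions}\label{sec:discussion}

The three exponents in this paper correspond to three thresholds for the expected number $n\varepsilon_h(k)$ of observations outside the $k$ most probable cubes. The likelihood flattens, up to logarithms, once this number is about $k$, because every remaining observation can be given its own component. A single approximating mixture needs the number to be about one. Honest inference stops in between, at $\sqrt k$: until then, the absence of close pairs is evidence of components that have not been sampled.

The results concern rates, and the constants are conservative. For $\alpha=0.05$, the birthday set needs $48$ well-separated extreme observations before it discards any order, so it does not replace likelihood methods in small samples. The polynomial rates also rely on letting the means range as widely as the data. For correctly specified location mixtures with means in a fixed cube, a polylogarithmic number of components already reproduces the law of the sample \citep{ma2024,han2026}.

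Several questions remain open. One is to close the logarithmic gap in Theorem~\ref{thm:every}. Another is to describe the largest classes of densities over which a single set attains $K_n(h)$, since the sets in Theorems~\ref{thm:every}(b) and~\ref{thm:lattice} are tailored to one density. Finally, when the covariances have no upper bound, we have found the worst-case rate but not the analogue of \eqref{eq:Kn} for individual densities.

\end{document}
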